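# Nonlinear Stochastic Optimization with Linear Constraints by Pointwise Consistent Monte-Carlo Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a function with a Lipschitz gradient over a bounded polyhedron. Sakalauskas (2004) obtained a.s. convergence of the projected gradient to zero from unbiased gradient samples of uniformly bounded variance. We show that, for a different feasible method, the variance condition can be deleted. The method needs an upper bound on the Lipschitz constant and independently generated gradient estimates that converge in probability at each point separately. If the samples are unbiased and have a uniformly bounded moment of order $p\in(1,2]$, the projected gradient at its current solution is a.s. $O(M^{-(p-1)/(3p-2)})$ after $M$ trials, although neither $p$ nor the moment bound is known to the method. For polyhedra of dimension at least two we also prove a converse. On a class of problems specified by a modulus of continuity of the gradient and a bound on the tail expectations of unbiased samples, a convergent method exists if and only if at least one of these two bounds tends to zero.

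**Key words:** Monte-Carlo method, stochastic programming, linear constraints, sample size regulation, unbounded variance, almost sure convergence.

## 1. Introduction

Many planning models in finance and engineering take the form

$$F(x)=Ef(x,\xi)\to\max_{x\in X},\qquad X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$

where $X$ is bounded, with diameter $D>0$, and $F$ is smooth, possibly nonconcave, and accessible only by simulation. Let $V(x)$ be the cone of feasible directions at $x$, let $\mathcal N(x)$ be its polar cone, and let $g_V$ denote the projection of $g$ to $V$. Stationarity is measured by the residual

$$R(x)=|\nabla F(x)_{V(x)}|=\operatorname{dist}\big(\nabla F(x),\mathcal N(x)\big)=\max_{v\in V(x),\,|v|\le1}\langle\nabla F(x),v\rangle .\tag{2}$$

The residual may jump at the boundary of $X$. Driving it to zero is therefore harder than making all accumulation points stationary.

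Sakalauskas (2004, Theorem 1) assumes that $\nabla F$ is $L$-Lipschitz and that unbiased samples $\gamma(x)$ satisfy $E|\gamma(x)-\nabla F(x)|^2<K$ throughout $X$. His theorem states that an $\varepsilon$-feasible direction method with regulated sample size, tuned to $L$ and $K$, gives

$$\lim_{t\to\infty}R(x^t)=0\quad\text{a.s.}\tag{3}$$

Later research has added complexity bounds for projected methods (Ghadimi *et al.*, 2016; Davis and Drusvyatskiy, 2019) and a single-sample method that controls the residual (2) (Qiu *et al.*, 2023), again under variance bounds. The noise condition has also been relaxed, to moments of order $p>1$ (Zhang *et al.*, 2020), to moment bounds growing with $x$ (Patel *et al.*, 2022; Fazla *et al.*, 2026; Wu, 2026), and, for weak convergence, to uniform integrability (Kushner and Yin, 2003). Methods with probabilistic models require a prescribed accuracy to be deliverable at every iterate (Chen *et al.*, 2018). Sample average approximation is usually justified by an integrable envelope (Shapiro *et al.*, 2009).

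All these assumptions control the noise uniformly over the points that a method may visit in a bounded set. Such control can fail for very simple estimators. To differentiate $\sum_jc_jx_j$ on the simplex, draw an index $J$ with probabilities $x_j$ and use the likelihood ratio estimate $c_Je_J/x_J$, adding $c_je_j$ for the zero coordinates of $x$. It is unbiased, but for $c\neq0$ it is not uniformly integrable on the simplex.

Under a uniform $p$-th moment bound, the best dimension-free rate for unconstrained problems is $M^{-(p-1)/(3p-2)}$ (Zhang *et al.*, 2020; Arjevani *et al.*, 2023, for $p=2$). The normalized methods of Liu and Zhou (2025) and Hübler *et al.* (2025) attain it when $p$ is known. Their guarantees for unknown $p$ have the exponent $(p-1)/(2p)$, which is smaller when $p<2$. Tuning by grid search and validation, as in Attia and Koren (2024), costs logarithmic factors.

In this paper we obtain (3) with no uniform condition on the noise. When a $p$-th moment bound does hold, the same method attains the exponent $(p-1)/(3p-2)$ without knowing $p$ and without a logarithmic loss. We know of no earlier method with either guarantee for problem (1). We also prove that the first guarantee is impossible for any method that converges on all smooth problems with bounded noise, provided that $\dim X\ge2$.

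Section 2 presents the method and the main theorem, and Section 3 deals with stopping. Section 4 contains the counterexamples and the characterization of solvable classes. The theorems are proved in the Appendix.

## 2. Optimization Procedure and Convergence Analysis

For $x\in X$ and an integer $N\ge1$, a series of $N$ trials returns a random vector $G_N(x)$. Its conditional law, given everything generated earlier, depends only on $x$ and $N$. We make two assumptions.

**(H1)** $|\nabla F(x)-\nabla F(y)|\le L|x-y|$ on $X$, with a known $L>0$.

**(H2)** For each fixed $x\in X$, $G_N(x)\to\nabla F(x)$ in probability as $N\to\infty$.

By the law of large numbers, (H2) holds for the mean of $N$ independent copies of $\gamma(x)$ whenever $E|\gamma(x)|<\infty$ and $E\gamma(x)=\nabla F(x)$. It also admits biased estimators. Estimates of $F$ itself are not used.

Let $\Pi$ be the projection to $X$, and put

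$$\rho=\frac1{4L},\qquad u(z,g)=\Pi(z+\rho g)-z,\qquad w(z,g)=\frac{|u(z,g)|}{\rho},\qquad h_j=D2^{-j},\qquad \varepsilon_j=Lh_j .$$

Denote by $[v]_c$ the projection of $v$ to the ball of radius $c$ about the origin.

Define $q_j(x)$ by rounding each coordinate of $x$ down to a multiple of $h_j/\sqrt n$ and then applying $\Pi$. Then $|q_j(x)-x|\le h_j$ for $x\in X$, and $q_j(X)$ is a finite subset of $X$. The method never has to list this set.

The *central estimate* at $x$ with parameters $(N,\ell)$ is obtained from $\ell$ independent copies of $G_N(x)$. Around each copy take the smallest closed ball containing more than half of the copies. Return the copy whose ball is smallest. Here and below, ties are resolved by the lowest index.

For $t\ge1$ put $n_t=\lceil4^t/t^3\rceil$. Given $z\in X$, let $g_j$ be a central estimate at $q_j(z)$ with parameters $(n_t,10t)$, for $j=1,\dots,t$. The *multilevel estimate* is

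$$\widehat G_t(z)=g_1+\sum_{j=2}^t\,[\,g_j-g_{j-1}\,]_{9\varepsilon_j}.\tag{4}$$

Any fixed number of coarse levels involves finitely many points, so these levels eventually become reliable. The finer levels may be arbitrarily wrong, but the truncation limits their total effect.

Choose any $x^0\in X$, and set $z^0=x^0$ and $W_0=4LD$. Stage $t=1,2,\dots$ has three steps.

*Step 1 (sample size).* Let $k=k_t$ be the least $k\in\{1,\dots,t\}$ with $2000\,\varepsilon_k\le W_{t-1}$, or $k=t$ if there is none. Put

$$T_t=\max\{4^k,t^3\},\qquad N_t=\lceil4^t/T_t\rceil .\tag{5}$$

*Step 2 (search).* Starting from $y_0=z^{t-1}$, compute

$$y_{i+1}=y_i+\big[\,u\big(y_i,G_{N_t}(q_k(y_i))\big)\,\big]_{h_k},\qquad 0\le i<T_t .\tag{6}$$

*Step 3 (test).* The candidates are $z^{t-1}$ and $4t$ points $y_i$ whose indices are drawn independently and uniformly from $\{0,\dots,T_t-1\}$. Compute (4) at each candidate with new trials. Let $z^t$ be the candidate minimizing $w(z,\widehat G_t(z))$, let $W_t$ be this minimum, and set

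$$x^t=\Pi\big(z^t+\rho\,\widehat G_t(z^t)\big).\tag{7}$$

All solutions and all simulated points belong to $X$. We write $x(M)$ for the last solution $x^t$ obtained within $M$ trials.

**Theorem 1.** *Let* (H1) *and* (H2) *hold.*

A) *The sequence* (7) *satisfies $R(x^t)\to0$ a.s.*

B) *Suppose in addition that, for some $\sigma>0$ and $\alpha\in(0,1]$,*

$$P\big(|G_N(x)-\nabla F(x)|>\sigma N^{-\alpha}\big)\le\tfrac1{10}\qquad\text{for all }x\in X,\ N\ge1 .\tag{8}$$

*There is an absolute constant $C$ such that, for every $M\ge2$, with probability at least $1-C/M$,*

$$R(x(M))\le C\left[\left(\frac{\sigma(LD)^{2\alpha}}{M^{\alpha}}\right)^{\frac1{1+2\alpha}}+\frac{LD}{\sqrt M}+\sigma\left(\frac{\ln^3M}{M}\right)^{\alpha}\right].\tag{9}$$

*Moreover, a.s.* (9) *holds for all sufficiently large $M$, so that $R(x(M))=O(M^{-\alpha/(1+2\alpha)})$.*

C) *Let $G_N$ be the mean of $N$ independent unbiased samples with $E|\gamma(x)-\nabla F(x)|^p\le K$ on $X$, where $p\in(1,2]$. Then* (8) *holds with $\alpha=1-1/p$ and $\sigma=2(10K)^{1/p}$, and*

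$$R(x(M))=O\big(M^{-(p-1)/(3p-2)}\big)\quad\text{a.s.}$$

None of $\sigma,\alpha,p,K$ enters the method, and (9) does not depend on the dimension or on the number of constraints. Under the assumptions of Sakalauskas (2004), conclusion (3) is sharpened to $R(x(M))=O(M^{-1/4})$ a.s. The proof applies to any compact convex $X$, with $V(x)$ the tangent cone.

The exponent in C is that of the unconstrained lower bounds quoted above. Our bound is expressed through the diameter instead of the initial gap in $F$, and we make no claim of optimality in a fixed dimension. The numerical constants have been chosen to keep the proof short.

Several ingredients are known. The central estimate is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Testing randomly chosen iterates follows Ghadimi and Lan (2013). Our analysis of (6) uses the Moreau envelope, as in Davis and Drusvyatskiy (2019). The comparison of successive scales in (4) is related to chaining and to the method of Lepski (1990). The new elements are the use of (4) to remove uniformity from the noise assumption, and the rule (5) for dividing the trials between steps and samples.

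## 3. Termination Procedure

Suppose that constants $\sigma,\alpha$ satisfying (8) are known. Given a tolerance $\varepsilon>0$ and an integer $t_0\ge1$, stop at the first stage $t\ge t_0$ at which

$$\tfrac54W_t+23\max\{\varepsilon_t,\sigma n_t^{-\alpha}\}\le\varepsilon .\tag{10}$$

By Lemmas 1 and 3 of the Appendix, the left side of (10) bounds $R(x^t)$ for all $t\ge t_0$ simultaneously, with probability at least $1-2\cdot16^{-t_0}$. The proof of Theorem 1 shows that $W_t\to0$ a.s. Hence the procedure stops a.s., and its output has residual at most $\varepsilon$ with the stated probability. No normal approximation is involved.

Under (H1) and (H2) alone there is no such certificate, by the argument of Bahadur and Savage (1956). Take a rule that stops a.s. when $F=0$ and $\gamma=0$. Let $c$ be parallel to a diameter of $X$, with $|c|>2\varepsilon$. Consider $F_\pm(x)=\pm\langle c,x\rangle$, with samples equal to $\pm c/\pi$ with probability $\pi$ and to zero otherwise. As $\pi\to0$, the law of the output tends in total variation to its law for $F=0$. By (2), the residuals of $F_+$ and $F_-$ add up to at least $|c|$ at every point. So the rule cannot guarantee residual at most $\varepsilon$ with any confidence greater than $1/2$.

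## 4. Counterexamples

We first show that the original iteration does not remain convergent when the variance bound is deleted. Let $X$ be a segment, identified with $[0,1]$, and let

$$F(x)=x,\qquad\gamma(x)=-x+\frac{(1+x)\,\xi}{\pi(x)} .$$

Here $\xi$ is a Bernoulli variable with mean $\pi(x)=e^{-1/x}$ for $x>0$, and $\pi(0)=1$. These samples are unbiased, bounded at each point, and satisfy $E|\gamma(x)|\le3$.

Run the method of Sakalauskas (2004) from $x^0\in(0,1)$, with its parameters $\widehat\rho,\widehat\varepsilon\in(0,1)$ and the smallest sample sizes that its rule permits. As long as all $\xi$ vanish, $x^t=(1-\widehat\rho)^tx^0$ and the sample sizes are $N^t=O((x^t)^{-2})$. Since $\sum_tN^t\pi(x^t)<\infty$, with positive probability all $\xi$ vanish forever. On this event the iterates approach the minimizer of $F$, and $R(x^t)=1$ for every $t$.

The next theorem explains why $L$ is assumed known in Theorem 1. In it, a *method* is any measurable, possibly randomized, rule that reports $x(M)\in X$ after $M$ independent trials. It may even see the entire function $f(\cdot,\xi)$ in each trial.

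Call a problem *elementary* if $f(\cdot,\xi)$ ranges over finitely many $C^\infty$ functions. Call it *integrable* if the functions $f(\cdot,\xi)$ are $C^\infty$ and, at every $x\in X$, both $f(x,\xi)$ and $\gamma(x)=\nabla f(x,\xi)$ are integrable, with means $F(x)$ and $\nabla F(x)$.

**Theorem 2.** *Let the bounded polyhedron $X$ have dimension at least two, and fix a method.*

A) *Suppose that on every elementary problem the distance from $x(M)$ to the stationary set tends to zero in probability. Then there is an integrable problem, with a concave quadratic $F$, on which $x(M)$ a.s. has a nonstationary accumulation point.*

B) *Let $B>0$. Suppose that $R(x(M))\to0$ in probability on every elementary problem with $\sup_XE|\gamma|\le B$. Then there is an integrable problem, with a concave quadratic $F$ and $\sup_XE|\gamma|\le B$, on which $\limsup_MR(x(M))>0$ a.s.*

Thus a method that works for all Lipschitz constants at once cannot have the guarantee of Theorem 1 A, even on quadratic objectives.

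Part B leads to an exact description of the prior information needed for (3). Let $\omega:(0,\infty)\to(0,\infty]$ be nondecreasing and $\tau:[0,\infty)\to(0,\infty]$ nonincreasing. Let $\mathcal P(\omega,\tau)$ consist of the problems with continuously differentiable $F$ and independent, integrable, unbiased samples of the value and the gradient, such that

$$|\nabla F(x)-\nabla F(y)|\le\omega(|x-y|),\qquad E\big[|\gamma(x)|\,\mathbf 1\{|\gamma(x)|>r\}\big]\le\tau(r)$$

for all $x\ne y$ in $X$ and all $r\ge0$. A trial now returns one value sample and one gradient sample at a chosen point of $X$.

**Theorem 3.** *Let the bounded polyhedron $X$ have dimension at least two. A method giving $R(x(M))\to0$ a.s. on every problem of $\mathcal P(\omega,\tau)$ exists if and only if*

$$\lim_{h\downarrow0}\omega(h)=0\qquad\text{or}\qquad\lim_{r\to\infty}\tau(r)=0 .$$

## 5. Conclusion

The theorem of Sakalauskas (2004) rests on two uniform bounds, one on the variation of the gradient and one on the noise. With a suitable method, either bound alone is enough for its conclusion. In dimension two or more they cannot both be dropped, in the sense of Theorem 3. When the Lipschitz constant is known, the method (4)–(7) converges for every pointwise consistent estimator. It also adapts to an unknown uniform polynomial accuracy (8), with no logarithmic factor in the leading term of its error bound.

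## Appendix

Four lemmas precede the proofs of the theorems. We write $w(z)=w(z,\nabla F(z))$.

**Lemma 1.** *For $z\in X$ and $g\in\mathbb R^n$ we have $w(z,g)\le4LD$ and*

$$|w(z,g)-w(z)|\le|g-\nabla F(z)|,\qquad R\big(\Pi(z+\rho g)\big)\le\tfrac54w(z,g)+|g-\nabla F(z)| .$$

*Proof.* Let $u=u(z,g)$. The first two claims hold because $|u|\le D$ and $\Pi$ is nonexpansive. For $x=z+u$ we have $g-u/\rho\in\mathcal N(x)$. Therefore

$$R(x)\le|\nabla F(x)-g+u/\rho|\le L|u|+|\nabla F(z)-g|+|u|/\rho ,$$

and $L|u|=w(z,g)/4$. ∎

**Lemma 2.** *If $P(|G_N(x)-\nabla F(x)|>\delta)\le1/10$, then the central estimate with parameters $(N,\ell)$ is within $3\delta$ of $\nabla F(x)$ with probability at least $1-0.6^\ell$.*

*Proof.* Call a copy accurate if it is within $\delta$ of $\nabla F(x)$, and let $Z$ count the other copies. Then

$$P(Z\ge\ell/2)\le3^{-\ell}E9^Z\le(1.8/3)^\ell .$$

If $Z<\ell/2$, the ball around any accurate copy has radius at most $2\delta$, and so does the selected ball. The selected ball contains more than half of the copies, hence an accurate one. ∎

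For $\delta>0$ let $m(\delta)$ be the largest $j\ge1$ with $\varepsilon_j\ge\delta$, or $1$ if there is none. Then $\varepsilon_{m(\delta)}<2\delta$, and $m(\delta)\le t$ whenever $\delta\ge\varepsilon_t$. The set

$$S(\delta)=q_1(X)\cup\dots\cup q_{m(\delta)}(X)$$

is finite and nonrandom.

**Lemma 3.** *Let $\delta\ge\varepsilon_t$.*

A) *If the vectors in* (4) *satisfy $|g_j-\nabla F(q_j(z))|\le3\delta$ for $j\le m(\delta)$, then $|\widehat G_t(z)-\nabla F(z)|\le23\delta$.*

B) *Suppose that $P(|G_{n_t}(x)-\nabla F(x)|>\delta)\le1/10$ for all $x\in S(\delta)$. Then, with probability at least $1-16^{-t}$, the bound in* A *holds at all candidates of stage $t$.*

*Proof.* Put $m=m(\delta)$. Since $|\nabla F(q_j(z))-\nabla F(z)|\le\varepsilon_j$, we have $|g_j-\nabla F(z)|\le3\delta+\varepsilon_j$ for $j\le m$. For $2\le j\le m$ we also have $\delta\le\varepsilon_j$, so

$$|g_j-g_{j-1}|\le6\delta+3\varepsilon_j\le9\varepsilon_j .$$

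These increments are not truncated, and the first $m$ terms of (4) add up to $g_m$. The remaining terms have total length at most $9\sum_{j>m}\varepsilon_j=9\varepsilon_m$. The error is thus at most $3\delta+10\varepsilon_m\le23\delta$, which proves A.

For B, condition on the history up to the choice of the candidates. At most $(4t+1)t\le10^t$ central estimates must be accurate. By Lemma 2, each fails with probability at most $0.6^{10t}\le160^{-t}$. ∎

**Lemma 4.** *Condition on the stages before $t$, and let $k=k_t$. Suppose that $P(|G_{N_t}(x)-\nabla F(x)|>\varepsilon_k)\le1/10$ for all $x\in q_k(X)$. Then, with probability at least $1-2\cdot16^{-t}$, some candidate $z$ of stage $t$ satisfies $w(z)\le420\,\varepsilon_k$.*

*Proof.* Write $h=h_k$ and $T=T_t$. For $y\in X$ define

$$\Phi(y)=\max_{x\in X}\big\{\rho F(x)-\tfrac12|x-y|^2\big\}.$$

Since $\rho L=1/4$, the maximized function is strongly concave. Denote its maximizer by $y+v(y)$. The values of $\Phi$ lie between $\rho\max_XF-D^2/2$ and $\rho\max_XF$. Substituting $x=y+v(y)$ in the definition of $\Phi(y+s)$ gives

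$$\Phi(y+s)-\Phi(y)\ge\langle v(y),s\rangle-\tfrac12|s|^2\qquad(y+s\in X).\tag{1A}$$

The optimality condition reads $y+v(y)=\Pi\big(y+\rho\nabla F(y+v(y))\big)$. Hence, for every $g$,

$$|u(y,g)-v(y)|\le\rho|g-\nabla F(y)|+\tfrac14|v(y)| .\tag{2A}$$

In particular, $w(y)\le5L|v(y)|$.

Put $v_i=v(y_i)$ and $s_i=y_{i+1}-y_i$, and let $u_i$ be the untruncated step in (6). Set $\beta_i=1$ if the estimate used in this step differs from $\nabla F(q_k(y_i))$ by more than $\varepsilon_k$, and $\beta_i=0$ otherwise. We claim that

$$\Phi(y_{i+1})-\Phi(y_i)\ge h|v_i|\big(\tfrac34-2\beta_i\big)-4h^2 .\tag{3A}$$

By (1A), the left side is always at least $-h|v_i|-h^2/2$. This implies (3A) if $\beta_i=1$ or $|v_i|<2h$.

In the remaining case, the estimate is within $2Lh$ of $\nabla F(y_i)$, and (2A) gives

$$|u_i-v_i|\le h/2+|v_i|/4\le|v_i|/2 .$$

Then $|u_i|\ge h$, so $|s_i|=h$, and the angle between $s_i$ and $v_i$ is at most $30^\circ$. Thus $\langle v_i,s_i\rangle\ge\frac34h|v_i|$, and (3A) again follows from (1A).

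The number $\theta_i=|v_i|/D\in[0,1]$ is determined before step $i$, and $\beta_i=1$ has conditional probability at most $1/10$. The conditional mean of $\exp(\theta_i\beta_i-\theta_i/4)$ is therefore at most

$$\big(1+(e-1)\theta_i/10\big)e^{-\theta_i/4}\le1 .$$

Apply Markov's inequality to the product of these variables. Except on an event of probability at most $e^{-3\sqrt T}\le16^{-t}$, we obtain

$$\sum_{i<T}\beta_i|v_i|\le\tfrac14\sum_{i<T}|v_i|+3D\sqrt T .$$

Summing (3A) and using $D=2^kh\le h\sqrt T$, we then get

$$\frac h4\sum_{i<T}|v_i|\le\frac{D^2}2+6hD\sqrt T+4Th^2\le10.5\,Th^2 .$$

So the mean of the $|v_i|$ is at most $42h$. At least half of the indices have $|v_i|\le84h$, and hence $w(y_i)\le420\,\varepsilon_k$. All $4t$ random indices miss this half with probability at most $16^{-t}$. ∎

### Proof of Theorem 1

Call a nonrandom number $\delta\ge\varepsilon_t$ *admissible at stage $t$* if

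$$P\big(|G_N(x)-\nabla F(x)|>\delta\big)\le\tfrac1{10}\quad\text{for all }x\in S(\delta)\text{ and }N\ge\frac{4^t}{\max\{(LD/\delta)^2,t^3\}} .\tag{4A}$$

Let $\delta_t$ be admissible at stage $t$. Then Lemma 3 B applies with $\delta=\delta_t$. If $\varepsilon_{k_t}>\delta_t$, then $k_t\le m(\delta_t)$ and $4^{k_t}\le(LD/\delta_t)^2$, so Lemma 4 applies too. Consequently there is an event $\mathcal E_t$, of probability at least $1-3\cdot16^{-t}$, on which:

- the multilevel estimates at all candidates have error at most $23\delta_t$;
- if $\varepsilon_{k_t}>\delta_t$, some candidate has $w(z)\le420\,\varepsilon_{k_t}$.

By Lemma 1, on $\mathcal E_t$ we have

$$R(x^t)\le\tfrac54W_t+23\delta_t .\tag{5A}$$

Now let $\delta_{t-1}$ and $\delta_t$ be admissible at their stages, and let $\mathcal E_{t-1}\cap\mathcal E_t$ occur. There are two cases.

If $\varepsilon_{k_t}>\delta_t$, then $k_t<t$, so Step 1 gives $2000\,\varepsilon_{k_t}\le W_{t-1}$. By Lemma 1,

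$$W_t\le420\,\varepsilon_{k_t}+23\delta_t\le443\,\varepsilon_{k_t}\le W_{t-1}/4 .$$

Suppose instead that $\varepsilon_{k_t}\le\delta_t$. We always have $W_{t-1}\le4000\,\varepsilon_{k_t}$: for $k_t>1$ because $k_t-1$ fails the condition of Step 1, and for $k_t=1$ because $W_{t-1}\le4LD$. Since $z^{t-1}$ is a candidate,

$$W_t\le w(z^{t-1})+23\delta_t\le W_{t-1}+23\delta_{t-1}+23\delta_t\le4023\,\delta_t+23\delta_{t-1}.$$

In both cases,

$$W_t\le\max\big\{W_{t-1}/4,\ 4046\,\delta_{t-1},\ 4046\,\delta_t\big\}.\tag{6A}$$

*Part A.* Fix $\delta>0$. The set $S(\delta)$ is finite, and the lower bound on $N$ in (4A) tends to infinity with $t$. By (H2), $\delta$ is admissible at all sufficiently late stages. By the Borel–Cantelli lemma, a.s. all but finitely many of the corresponding events $\mathcal E_t$ occur. Then (6A) gives $\limsup W_t\le4046\,\delta$, and (5A) gives $\limsup R(x^t)\le5100\,\delta$. Taking $\delta=1,\frac12,\frac13,\dots$ shows that $W_t\to0$ and $R(x^t)\to0$ a.s.

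*Part B.* Put

$$\delta_t=\max\Big\{\big(\sigma(LD)^{2\alpha}4^{-\alpha t}\big)^{\frac1{1+2\alpha}},\ LD\,2^{-t},\ \sigma(t^34^{-t})^\alpha\Big\}.$$

For $N$ as in (4A) with $\delta=\delta_t$,

$$\sigma N^{-\alpha}\le\sigma4^{-\alpha t}\max\{(LD/\delta_t)^{2\alpha},t^{3\alpha}\}\le\delta_t .$$

So $\delta_t$ is admissible by (8). Also $\delta_{t-1}\le4\delta_t$, because $\alpha\le1$.

Let $t\ge2$ and $s=\lfloor t/2\rfloor$. The events $\mathcal E_s,\dots,\mathcal E_t$ all occur with probability at least $1-13\cdot4^{-t}$. On their intersection, iteration of (6A) yields

$$W_t\le\max\Big\{4^{s-t}\,4LD,\ \max_{s<i\le t}4^{i-t}\,16184\,\delta_i\Big\}\le16184\,\delta_t .$$

Together with (5A), this gives

$$P\big(R(x^t)>21000\,\delta_t\big)\le13\cdot4^{-t}.\tag{7A}$$

It remains to count the trials. Since $t^3\le4^t$ and $T_t\le4^t$, the search at stage $t$ takes between $4^t$ and $2\cdot4^t$ trials. The test takes at most $50t^3n_t\le100\cdot4^t$. If $t\ge1$ is the last stage completed within $M$ trials, it follows that

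$$4^t\le M<544\cdot4^t .$$

Substitution in (7A) proves (9). The bounded range of $M$ with $t<2$ is covered by enlarging $C$. The probabilities in (7A) are summable, so a.s. (9) holds for all large $M$. Its first term dominates because $\alpha/(1+2\alpha)<\min\{\alpha,1/2\}$.

*Part C.* Let $\zeta_1,\dots,\zeta_N$ be the centred samples. Symmetrization with random signs, followed by Jensen's inequality for the signs, gives

$$E\Big|\sum_i\zeta_i\Big|^p\le2^pE\Big(\sum_i|\zeta_i|^2\Big)^{p/2}\le2^pNK .$$

By Markov's inequality, the probability in (8) with $\alpha=1-1/p$ is at most $2^pK/\sigma^p=1/10$. Finally, $\alpha/(1+2\alpha)=(p-1)/(3p-2)$. ∎

### Proof of Theorem 2

We use orthonormal coordinates in the affine hull of $X$ and extend all functions as constants in the orthogonal directions. For each part we shall construct $C^\infty$ functions $f_k$ and sets $B_k\subset X$ such that, at every $x\in X$,

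$$f_k\to F,\qquad\nabla f_k\to\nabla F,\qquad\sum_k\big(|f_{k+1}-f_k|+|\nabla f_{k+1}-\nabla f_k|\big)<\infty .\tag{8A}$$

Let $\xi_k$ be independent Bernoulli variables with summable means $\pi_k>0$, and put

$$f(x,\xi)=f_1(x)+\sum_{k\ge1}\frac{\xi_k}{\pi_k}\big(f_{k+1}(x)-f_k(x)\big).\tag{9A}$$

This is a randomized telescoping sum of the kind used by Rhee and Glynn (2015). It a.s. has finitely many nonzero terms, and by (8A) it defines an integrable problem with objective $F$. Keeping only the summands with index less than $k$ gives an elementary problem $P_k$. It has objective $f_k$ and depends only on $\pi_1,\dots,\pi_{k-1}$.

The sets will be such that the hypothesis on the method implies $P(x(M)\in B_k)\to1$ on $P_k$. Choose successively $M_k>M_{k-1}$, with $M_0=0$, so that $P(x(M_k)\notin B_k)\le2^{-k}$ on $P_k$. Then set $\pi_k=2^{-k}/M_k$.

Run the method on $P_k$ and on (9A) with the same random variables. The first $M_k$ observations coincide except with probability at most $M_k\sum_{j\ge k}\pi_j\le2^{1-k}$. By the Borel–Cantelli lemma, on problem (9A),

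$$x(M_k)\in B_k\quad\text{for all large }k,\ \text{a.s.}\tag{10A}$$

*Construction for A.* Choose the origin and $r>0$ so that $X$ contains the ball $|x|\le2r$. Put $F(x)=-|x|^2/2$ and $c_k=r4^{-k}e_2$. Let $U_k$ be the open neighbourhood of radius $|c_k|/2$ of the segment $[c_k,c_k+re_1]$. These neighbourhoods are disjoint and lie in the interior of $X$.

Take a smooth vector field with compact support in $U_k$ that equals $-re_1$ on the segment. Its time-one map $\Psi_k$ is a diffeomorphism sending $c_k+re_1$ to $c_k$. Define

$$f_k(x)=-\tfrac12|\Psi_k(x)-c_k|^2 .$$

Near every point outside $U_k$ this function equals $-|x-c_k|^2/2$. Each point belongs to at most one $U_k$, so (8A) holds.

Outside $U_k$ the gradient $c_k-x$ is a nonzero feasible direction. Inside $U_k$ the gradient vanishes only at $c_k+re_1$, which is thus the only stationary point of $f_k$. Let $B_k$ be its $1/k$-neighbourhood in $X$. By (10A), $x(M_k)\to re_1$ a.s., and this point is not stationary for $F$.

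*Construction for B.* Place the origin in the relative interior of a facet $\Gamma$ of $X$, and let $e_1$ be the inward normal. Choose $r\in(0,1]$ so that $X$ contains the half-ball $\{x_1\ge0,\ |x|\le r\}$. Put $c_k=r4^{-k}e_2$. Let $\varphi$ be a $C^\infty$ function equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/2$. For $\kappa>0$ define

$$F(x)=-\frac\kappa2|x+e_1|^2,\qquad f_k(x)=-\frac\kappa2|x+e_1-c_k|^2+2\kappa x_1\,\varphi\Big(\frac{x-c_k}{|c_k|}\Big).$$

The terms containing $\varphi$ have disjoint supports. Their gradients are bounded by a constant multiple of $\kappa$, because $|x_1|\le|c_k|/2$ on the $k$-th support. Hence (8A) holds, and for sufficiently small $\kappa$,

$$|\nabla f_1|+\sum_k|\nabla f_{k+1}-\nabla f_k|\le B\quad\text{on }X .$$

Thus $\sup_XE|\gamma|\le B$ for (9A) and for every $P_k$, whatever the numbers $\pi_k$.

Let $x\in\Gamma$. If $|x-c_k|<|c_k|/4$, the direction $e_1$ is feasible, and the derivative of $f_k$ along it is $\kappa$. Otherwise, the derivative along the unit direction towards $c_k$ is $\kappa|x-c_k|\ge\kappa|c_k|/4$. So the residual of $f_k$ is bounded away from zero on $\Gamma$, and we may take $B_k=X\setminus\Gamma$.

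For $F$, however, $R\ge\kappa r$ on $X\setminus\Gamma$. A point of this set with $|x|<r$ is interior and has $|\nabla F(x)|\ge\kappa$. At a point with $|x|\ge r$, the derivative along the feasible direction $-x/|x|$ is at least $\kappa|x|$. Now (10A) gives $\limsup_MR(x(M))\ge\kappa r$ a.s. ∎

### Proof of Theorem 3

*Necessity.* If both limits are positive, choose $B>0$ with $2B$ smaller than each of them. Every elementary or integrable problem with continuously differentiable $F$ and $\sup_XE|\gamma|\le B$ then belongs to $\mathcal P(\omega,\tau)$. Theorem 2 B excludes a convergent method.

*Sufficiency.* We shall compute, from finitely many trials at stage $t$, a field $\widetilde G_t$ that is constant on the cells of a fixed finite partition of $X$ and satisfies

$$d_t=\sup_{x\in X}|\widetilde G_t(x)-\nabla F(x)|\to0\quad\text{a.s.}$$

This is enough. There are finitely many cones $V(x)$, so $|\widetilde G_t(x)_{V(x)}|$ attains its minimum at a point $x^t$ of a fixed finite set of representatives. Projection to a convex cone is nonexpansive, and $R$ vanishes at a maximizer of $F$. Hence $R(x^t)\le2d_t$.

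In both cases below, $G_N$ is the sample mean. At stage $t$ we compute one central estimate with parameters $(t,\ell_t)$ at each point of $Q_t=q_1(X)\cup\dots\cup q_t(X)$. The number $\ell_t$ is chosen so that $0.6^{\ell_t}\operatorname{card}Q_t\le2^{-t}$.

Suppose that $\omega(h)\to0$. Redefine $\varepsilon_j=2^{-j}$, and choose the meshes $h_j$ so that $\omega(h_j)\le\varepsilon_j$. Let $\widetilde G_t$ be given by (4), using the estimates just computed. Lemma 3 A remains valid, since its proof uses only $\varepsilon_{j-1}=2\varepsilon_j$ and $|\nabla F(q_j(z))-\nabla F(z)|\le\varepsilon_j$.

Fix $\delta>0$. By the law of large numbers, Lemma 2 and the Borel–Cantelli lemma, a.s. all central estimates on the finite set $S(\delta)$ eventually have error at most $3\delta$. So $\limsup d_t\le23\delta$. Letting $\delta\to0$ along a sequence gives $d_t\to0$ a.s.

Suppose instead that $\tau(r)\to0$. Keep $h_j=D2^{-j}$, and let $\widetilde G_t(x)$ be the central estimate at $q_t(x)$. Splitting each sample according to whether its length exceeds $r$ gives

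$$\sup_{x\in X}E|G_t(x)-\nabla F(x)|\le\lambda_t:=\inf_{r>0}\big(r/\sqrt t+2\tau(r)\big),$$

and $\lambda_t\to0$. By Markov's inequality, Lemma 2 and the Borel–Cantelli lemma, a.s. all central estimates of stage $t$ have error at most $30\lambda_t$ for large $t$. Since $\nabla F$ is uniformly continuous on $X$, again $d_t\to0$ a.s. ∎
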